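\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Optimal entangling operators for the quantum Cournot duopoly of asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Du, Li and Ju quantized a linear Cournot duopoly with equal expected costs, in which one firm privately knows whether its cost is high or low. Their gain over the classical game disappears when the informational asymmetry $s$ exceeds $4/27$. We find the exact frontier of equilibrium profits over all entangling operators, taking the quantities to be the measurement results, which may be random. Every point of the frontier is approached by the unique equilibrium of an exchange-symmetric, non-Gaussian operator tailored to the market. With such an operator, each firm always keeps more than $98.4\%$ of the gain available under symmetric information, and we determine the optimal constant. For $s\geqslant(3\sqrt2-4)/16\approx0.015$ the whole gain can be approached, and this threshold is sharp.
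\end{abstract}
\maketitle

\section{Introduction}

In a quantum game, the players' moves are placed between a joint unitary operator and its inverse, and the payoffs are read from a final measurement \cite{EWL}. Li, Du and Massar adapted this structure to continuous strategies and showed that two-mode squeezing brings Cournot duopolists arbitrarily close to their joint optimum \cite{LDM}. Du, Li and Ju then let one firm know its cost privately \cite{DLJ}. They measured the informational asymmetry by a number $s$ and found two thresholds. Strong squeezing harms both firms when $s>1/9$, and every positive squeezing parameter harms them when $s>4/27$.

Ref.~\cite{DLJ} points out that other entangling operators are possible. Its thresholds might therefore belong either to the market or to the chosen operator. Later work examined operators that treat the firms unequally \cite{Qin,YLi} and, under symmetric information, a larger family of symmetric quadratic operators \cite{BL}. The closest work is that of S.-B. Li \cite{SBLi}, who reproduced the profits of Ref.~\cite{DLJ} with a beam splitter, treated the corner equilibria, and again found that large asymmetry destroys the gain. Each of these papers solves the game for a family with a few parameters. To our knowledge, the optimum over all operators has not been determined.

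Here we determine it for the market of Ref.~\cite{DLJ}. We bound the equilibrium profits of every protocol, and we construct symmetric operators that approach the bound with the original two modes and displacement strategies. These operators depend on the parameters of the market, but not on the realized cost, and they use the randomness of the final measurement. They reverse the role of the asymmetry. For $s\geqslant(3\sqrt2-4)/16$ none of the gain need be lost. For each smaller $s>0$ there is a market in which some loss is unavoidable, but this loss is always below $1.57\%$.

We borrow three ideas from economics. The bound starts from incentive compatibility \cite{Myerson}, which was applied to cartels with private costs in Refs.~\cite{Roberts,KV,CP}. Lotteries between monopolies are useful because firms with unequal costs lose by sharing the market, a fact known under complete information \cite{Bishop,Schm}. Uniqueness of the equilibrium comes from the repeated reports of Abreu and Matsushima \cite{AM}. All the arguments we need are given below.

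\section{Classical duopoly with a private cost}

Firms 1 and 2 produce $q_1,q_2\geqslant0$ and sell at the price $P(Q)=\max\{a-Q,0\}$, where $Q=q_1+q_2$. Firm 1 has unit cost $c_1$. The unit cost of firm 2 is $c_H$ with probability $\theta\in(0,1)$ and $c_L$ otherwise, with $0\leqslant c_L<c_H<a$, and only firm 2 observes it. As in Ref.~\cite{DLJ}, we assume $c_1=\theta c_H+(1-\theta)c_L$ and put
\begin{equation}
k=a-c_1,\qquad \Delta=c_H-c_L,\qquad s=\theta(1-\theta)\Delta^2/k^2 .
\end{equation}

From now on, quantities, prices and costs are measured in units of $k$, and profits in units of $k^2/4$. We call $m=a-c$ the \textit{type} of a firm with cost $c$. Firm 1 has type $1$, and firm 2 has type $h=a-c_H$ or $\ell=a-c_L$, where $0<h<1<\ell\leqslant a$. The type of firm 2 has mean $1$ and variance $s$. With $d=1-h$,
\begin{equation}
\theta=1-\frac d\Delta,\qquad s=d(\Delta-d)=\frac{\theta d^2}{1-\theta}.\label{par}
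\end{equation}
The profit of firm $j$ when its type is $m$ is
\begin{equation}
w_j(m;q_1,q_2)=4q_j[P(Q)-a+m].
\end{equation}
It is affine in $m$, and is at most $m^2$ for $0<m\leqslant a$. We write $w_j(m;\mu)$ for its average under a probability distribution $\mu$ of $(q_1,q_2)$. The pair $v=(v_1,v_2)$ denotes the profits averaged also over the type of firm 2.

Let $M_j(y)$ be the outcome in which firm $j$ alone produces $y/2\leqslant a$. The other firm then earns zero, and
\begin{equation}
w_j(m;M_j(y))=y(2m-y)=m^2-(m-y)^2.\label{mono}
\end{equation}

The classical Bayes-Nash equilibrium is $q_1=b$, $q_2=(m-b)_+/2$, where $b$ solves $4b+\langle(m-b)_+\rangle=2$. Here $(\cdot)_+$ is the positive part and the angle brackets average over the type of firm 2. The kink of $P$ causes no difficulty, because a deviation $q_1\leqslant2b$ keeps $Q\leqslant a$ and a larger one earns at most zero. From $1-b\leqslant\langle(m-b)_+\rangle<1$ we get $1/4<b\leqslant1/3$. The classical profits are
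\begin{equation}
v_1^C=4b^2,\qquad v_2^C=\langle(m-b)_+^2\rangle\leqslant(1-b)^2+s.\label{cl}
\end{equation}
For $h\geqslant1/3$ we have $b=1/3$ and $v^C=(4/9,\,4/9+s)$, the values used in Ref.~\cite{DLJ}. Under symmetric information, the joint optimum gives each firm $1/2$. The gain available to each is then $1/18$, or $k^2/72$ in the original units.

\section{Quantum duopoly with an arbitrary entangling operator}

Each firm holds one mode $L^2(\mathbb R)$. Let $\Omega$ be the two-mode vacuum and let $\hat S$ exchange the modes. Firm $j$ chooses $x_j\geqslant0$ and applies the translation $\hat D(x_j)=\exp(-ix_j\hat P_j)$. The final state is
\begin{equation}
\psi_f=\hat J^\dagger[\hat D(x_1)\otimes\hat D(x_2)]\hat J\,\Omega .
\end{equation}
We allow any unitary $\hat J$ that is \textit{symmetric}, meaning that it commutes with $\hat S$. This is the fairness condition of Ref.~\cite{DLJ}. Such an operator has a symmetric logarithm, so it lies on a symmetric one-parameter group through the identity.

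The positions are measured, and a result $\tilde x_j$ gives the quantity $q_j=(\tilde x_j)_+$. Ref.~\cite{DLJ} passes to a limit in which the results do not fluctuate. We keep the fluctuations and average the profits over them.

Our upper bound covers both conventions. It holds for any \textit{protocol}, by which we mean arbitrary strategy sets together with a rule that assigns a distribution of $(q_1,q_2)$ to each pair of strategies, without access to the realized cost.

Let $\bar y$ be the point of $[\ell,a]$ nearest to $2h$, and define
\begin{equation}
A=(1,0),\quad B=(0,1+s),\quad C=\Big(\theta,\frac{d\,\bar y^2}{\bar y-h}\Big),\quad
E(y)=\Big(\theta\Big(\frac yh-1\Big)^2,\;y(2-y)\Big).
\end{equation}
Let $\mathcal K$ be the convex hull of $A$, $B$, $C$ and the arc $\{E(y):\ell\leqslant y\leqslant\min(2h,a)\}$. The arc is empty if $\ell>2h$.

\medskip\noindent\textbf{Theorem 1.} \textit{(i) At every Bayes-Nash equilibrium of every protocol, pure or mixed, $v$ is bounded in both coordinates by a point of $\mathcal K$.}

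\textit{(ii) For every point of $\mathcal K$ and every $\varepsilon>0$, there is a symmetric $\hat J$ whose game has exactly one Bayes-Nash equilibrium, with profits within $\varepsilon$ of that point. It remains an equilibrium if the firms may apply arbitrary local operations.}

\subsection{The bound on the profits}

We first prove (i). For $0<m\leqslant a$, every outcome satisfies
\begin{equation}
w_1(1;q_1,q_2)+\frac{w_2(m;q_1,q_2)}{m^2}\leqslant1.\label{point}
\end{equation}
If $Q=0$ or $Q>a$, neither term is positive. Otherwise the left side is the average of $4Q(1-Q)$ and $4Q(m-Q)/m^2$ with weights $q_1/Q$ and $q_2/Q$, and both numbers are at most $1$.

Fix an equilibrium, and let $\mu_t$ be the distribution of the quantities when firm 2 has type $t\in\{h,\ell\}$. Put $p_t=\min\{1,1-w_1(1;\mu_t)\}\in[0,1]$. Equation~(\ref{point}) and $w_2\leqslant m^2$ give
\begin{equation}
w_1(1;\mu_t)\leqslant1-p_t,\qquad w_2(m;\mu_t)\leqslant p_tm^2\quad(0<m\leqslant a).
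\end{equation}
Type $h$ could copy the strategy of type $\ell$, so $w_2(h;\mu_\ell)\leqslant w_2(h;\mu_h)\leqslant p_hh^2$. For any $y\in[\ell,a]$, we can therefore bound the affine function $w_2(\cdot\,;\mu_\ell)$ at $\ell$ by interpolating between $h$ and $y$. It follows that $v$ is bounded in both coordinates by
\begin{equation}
Z_y(p_h,p_\ell)=\Big(1-\theta p_h-(1-\theta)p_\ell,\;\;\theta p_hh^2+(1-\theta)\frac{(y-\ell)p_hh^2+\Delta\,p_\ell y^2}{y-h}\Big).
\end{equation}
Each map $Z_y$ is affine. With $\sigma(y)=y(2h-y)_+/h^2$, substitution gives
\begin{equation}
Z_y(0,0)=A,\qquad Z_{\bar y}(0,1)=C,\qquad Z_y(\sigma(y),1)=E(y)\quad(y\leqslant2h).
\end{equation}

Suppose that $p_h\geqslant\sigma(\ell)p_\ell$. Then $(p_h,p_\ell)$ is a convex combination of $(0,0)$, $(1,1)$, $(\sigma(\ell),1)$ and $(1,0)$. The map $Z_\ell$ sends the first two points to $A$ and $B$. It sends the third to $E(\ell)$ if $\ell\leqslant2h$, and to $C$ otherwise. It sends the fourth to $(1-\theta,\theta h^2)\leqslant(1-\theta)A+\theta B$.

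Suppose instead that $p_h<\sigma(\ell)p_\ell$. Then $\ell<2h$, and $p_h=\sigma(y)p_\ell$ for some $y\in(\ell,2h]$. If $y\leqslant a$, then $Z_y(p_h,p_\ell)=(1-p_\ell)A+p_\ell E(y)$. If $y>a$, then $\bar y=a$, and $(p_h,p_\ell)$ lies in the triangle with vertices $(0,0)$, $(\sigma(a),1)$ and $(0,1)$. The map $Z_a$ sends these to $A$, $E(a)$ and $C$. This proves (i).

\subsection{Symmetric operators that approach the bound}

The construction works whenever firm 2 has a finite set of types $T\subset(0,a]\setminus\{1\}$, each of positive probability. A \textit{menu} is a family $(\mu_m)_{m\in T}$ of finitely supported distributions of the quantities such that
\begin{equation}
w_1(1;\mu_m)\geqslant0,\qquad w_2(m;\mu_m)\geqslant\max\{0,w_2(m;\mu_t)\}\qquad(m,t\in T).\label{menu}
\end{equation}
Its profits are those obtained when type $m$ receives $\mu_m$. A mixture of menus is a menu.

\medskip\noindent\textbf{Lemma.} \textit{The conclusion of Theorem 1(ii) holds for the profits of every menu.}

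\medskip\noindent\textit{Proof.} We build a symmetric game of messages and then embed it in the two modes.

\textit{The messages.} Let $T'=T\cup\{1\}$ and $t_0=\min T'$, and let $g$ be the least value of $(t-t')^2$ over distinct $t,t'\in T'$. Let $O$ be the outcome with no production. For $m\in T$, put $F(1,m)=\mu_m$, and let $F(m,1)$ be its mirror image under exchange of the firms. Put $F=O$ on the other pairs in $T'\times T'$. Also put $M(t,t')=\frac12M_1(t)+\frac12M_2(t')$, where sums denote mixtures. Let $K$ bound the absolute profits of all types in $T'$ under all the $F(t,t')$ and $M_j(t)$.

Following Ref.~\cite{AM}, a message is a list $r=(r_0,\dots,r_N)$ of elements of $T'$. The \textit{true} message repeats the sender's type. Given two messages, find the first position, if any, at which either differs from its own entry $0$. Each firm that differs at that position is \textit{flagged}. The lottery $H(r,r')$ picks a firm $j$ with a fair coin, and yields $O$ if $j$ is flagged and $M_j(t_0)$ if it is not. The outcome of the messages $r,r'$ is
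\begin{equation}
\Lambda(r,r')=\alpha M(r_0,r_0')+\beta H(r,r')+\frac1N\sum_{n=1}^N\big[\alpha M(r_n,r_n')+(1-2\alpha-\beta)F(r_n,r_n')\big].
\end{equation}
Take $\alpha,\beta>0$ small with $\beta K<\alpha g$, and then take $N>4K/(\beta t_0^2)$. The true messages give profits as close as we wish to those of the menu.

Label the messages $1,\dots,n_0$, and call every other integer a \textit{void} label. If only firm $j$ sends a message $r$, the outcome is $M_j(r_0)$. Two void labels give $O$, except that the pair $(0,0)$ gives the distribution obtained by measuring $\Omega$. This defines an outcome $\Lambda_{ii'}$ for all integers $i,i'$, and $\Lambda_{i'i}$ is its mirror image.

Each of the following changes raises the profit of a firm of type $m$ by at least a fixed positive amount.

(a) \textit{Replace a void label by the true message.} Against a message, the profit rises from $0$ to at least $\alpha m^2/2$, because no term of $\Lambda$ gives a truthful firm a loss. Against a void label, it rises from at most $m^2/2$ to $m^2$. Here the vacuum gives at most $m^2/2$ because it is symmetric and $4Q[P(Q)-a+m]\leqslant m^2$.

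(b) \textit{Correct a false entry $0$ when the rival sends a message.} By Eq.~(\ref{mono}), the gain is at least $(\alpha g-\beta K)/2$.

(c) \textit{Correct a false entry $n\geqslant1$ when all earlier entries of both messages are true.} The firm is flagged before the change, so it cannot lose in $H$. If the rival's entry $n$ is true, Eq.~(\ref{menu}) shows that it cannot lose in $F$ either, and it gains at least $\alpha g/(2N)$. If the rival's entry $n$ is false, the change removes the firm's flag, and it gains at least $\beta t_0^2/2-2K/N$.

These gains remain positive if all profits are perturbed by less than a sufficiently small $\eta>0$.

\textit{The operator.} Take a unit vector $\phi_0$ supported in $[0,1]$, and put $\phi_i=\hat D(i)\phi_0$ for $1\leqslant i\leqslant n_0$. Complete these vectors to an orthonormal basis $(\phi_i)_{i\geqslant0}$ of $L^2(0,\infty)$. Let $(\phi_i)_{i<0}$ be an orthonormal basis of $L^2(-\infty,0)$.

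Regard the functions $w_j(m;\cdot)$, with $j=1,2$ and $m\in T'$, as functions of the measurement results. They are continuous and grow at most linearly. The distributions $\Lambda_{ii'}$ with $(i,i')\neq(0,0)$ have finitely many atoms altogether. Near each atom $\omega$, choose an open disc in the positive quadrant on which every $w_j(m;\cdot)$ is within $\eta$ of its value at $\omega$. Choose them so that all the discs and their mirror images are pairwise disjoint.

Inside the disc of $\omega$, choose disjoint smaller discs, one for each pair $(i,i')$. In each, choose a unit vector $\xi^\omega_{ii'}$ that is orthogonal to $\Omega$ and to the finitely many vectors $w_j(m;\cdot)\Omega$. For $i\leqslant i'$ with $i'\geqslant0$ and $(i,i')\neq(0,0)$, let $\xi_{ii'}=\sum_\omega\sqrt{\Lambda_{ii'}(\omega)}\,\xi_{ii'}^\omega$. Define
\begin{equation}
\chi_{00}=\Omega,\qquad \chi_{ii}=\frac{\xi_{ii}+\hat S\xi_{ii}}{\sqrt2}\quad(i>0),\qquad
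\chi_{ii'}=\xi_{ii'},\quad\chi_{i'i}=\hat S\xi_{ii'}\quad(i<i').
\end{equation}
These vectors are orthonormal. The map $\phi_i\otimes\phi_{i'}\mapsto\chi_{ii'}$, defined for $\max(i,i')\geqslant0$, is thus an isometry commuting with $\hat S$.

The orthogonal complements of its domain and of its range are invariant under $\hat S$. Both contain every function that is supported in the negative quadrant and orthogonal to $\Omega$. Hence both have infinite-dimensional symmetric and antisymmetric parts. Matching these parts extends the isometry to a symmetric unitary operator, which we take as $\hat J^\dagger$.

The initial state is $\hat J\Omega=\phi_0\otimes\phi_0$. Suppose that the firms turn it into $\psi\otimes\psi'$, with at least one factor in $L^2(0,\infty)$. The final state is then
\[
\sum_{i,i'}\langle\phi_i|\psi\rangle\langle\phi_{i'}|\psi'\rangle\,\chi_{ii'} .
\]
All cross terms in its expected profits vanish. Those involving $\Omega$ vanish by the choice of the $\xi^\omega_{ii'}$, and the others vanish because the supports are disjoint. The firms are therefore playing the message game, with profits perturbed by less than $\eta$, and a firm in the state $\psi$ sends the label $i$ with probability $|\langle\phi_i|\psi\rangle|^2$.

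\textit{The equilibrium.} Every mixture of messages is available as a mixture of integer displacements. By (a), no type sends a void label with positive probability in equilibrium. By (b), entry $0$ is then true with probability one. By (c) and induction, so are all the other entries. Since $|\langle\phi_i|\hat D(x)\phi_0\rangle|=1$ forces $x=i$ for $1\leqslant i\leqslant n_0$, only one strategy profile remains.

Conversely, against a true message, (a)--(c) lead from any label to the true message while raising the profit. That profile is thus an equilibrium. It is also stable against arbitrary local operations, which can only produce mixtures of labels. $\square$

\medskip
To finish (ii), we give menus for the points that generate $\mathcal K$. The menu $\mu_m=M_1(1)$ gives $A$, and $\mu_m=M_2(m)$ gives $B$. For every $y\in[h,2h]$, the point $E(y)$ is given by
\begin{equation}
\mu_\ell=M_2(y),\qquad\mu_h=\sigma(y)M_2(h)+[1-\sigma(y)]M_1(1).\label{arc}
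\end{equation}
Here type $h$ earns $y(2h-y)\geqslant0$ from either distribution. Type $\ell$ weakly prefers $\mu_\ell$, because the slopes of the two profits in $m$ satisfy $2y\geqslant2h\sigma(y)$.

It remains to treat $C$. If $\ell<2h\leqslant a$, then $C=E(2h)$. In the other cases take $\mu_h=M_1(1)$. If $\ell\geqslant2h$, take $\mu_\ell=M_2(\ell)$, from which type $h$ would earn $\ell(2h-\ell)\leqslant0$. If $a<2h$, let $\mu_\ell$ be $M_2(a)$ with probability $1-\nu$, and otherwise let firm 2 alone produce
\[
q=\frac{(1-\nu)a(2h-a)}{4\nu(a-h)} .
\]
For small $\nu$ we have $q>a$, so this output sells at price zero and $w_2(m;\mu_\ell)=(1-\nu)a^2(m-h)/(a-h)$. Thus Eq.~(\ref{menu}) holds, and the profits tend to $C$ as $\nu\to0$. Theorem 1 is proved.

Theorem 1 also tells us when the joint optimum $v_1+v_2=\theta+(1-\theta)\ell^2$ can be approached. If $\ell\geqslant2h$ or $c_L=0$, then $\bar y=\ell$ and $C$ attains it. Otherwise $C$ falls short, since $y^2/(y-h)$ decreases on $(h,2h]$. So do $A$, $B$ and the arc, where either the costlier firm produces or the output differs from the monopoly output. Since $\mathcal K$ is compact, no protocol then approaches the optimum. This is a one-sided counterpart of Roberts' observation that similar firms cannot collude perfectly without side payments \cite{Roberts}.

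\subsection{The effect of the informational asymmetry}

We measure the gain that both firms can obtain by
\begin{equation}
G=18\,\sup\,\min\{v_1-v_1^C,\;v_2-v_2^C\},
\end{equation}
so that $G=1$ is the gain $k^2/72$ of symmetric information. By Theorem 1, the supremum is the same whether it runs over all equilibria of all protocols or only over symmetric operators with a unique equilibrium. For the operators of Ref.~\cite{DLJ}, the profit formulas of that paper give a best gain of zero when $s\geqslant4/27$. Define
\begin{equation}
\lambda(z)=\frac{9(1-z)^2(2z^2-1)}{1+6z+z^2},\qquad\kappa=\max_{0\leqslant z\leqslant1}\lambda(z),\qquad s_*=\frac{3\sqrt2-4}{16}.
\end{equation}

\noindent\textbf{Theorem 2.} \textit{Every market of Sec.~II has $G\geqslant1-\kappa$, and equality holds for some market. The constant satisfies $0.0156<\kappa<0.0157$. If $s\geqslant s_*$, then $G\geqslant1$. For every $s\in(0,s_*)$, there is a market with that asymmetry and $G<1$.}

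\medskip\noindent\textit{Proof.} \textit{Distant types, $\ell^2\geqslant2h^2$.} Put
\begin{equation}
p=\frac{17}{18}-4b^2,\qquad\delta=\frac{(1-p)\Delta}{\ell+h},\qquad p_\ell=p+\theta\delta,\qquad p_h=p-(1-\theta)\delta .
\end{equation}
Since $1/2\leqslant p<1$, we have $0\leqslant p_h\leqslant p_\ell\leqslant1$. Consider $\mu_m=p_mM_2(m)+(1-p_m)M_1(1)$. Type $\ell$ prefers $\mu_\ell$ by Eq.~(\ref{mono}). Type $h$ weakly prefers $\mu_h$ if $p_hh^2\geqslant p_\ell(h^2-\Delta^2)$, that is, if $\delta h^2\leqslant p_\ell\Delta^2$. This holds because $h^2\leqslant\Delta(\ell+h)$ and $1-p\leqslant p_\ell$. We thus have a menu, with profits
\begin{equation}
v_1=1-p,\qquad v_2=p(1+s)+\theta(1-\theta)\delta(\ell^2-h^2)=p+s .
\end{equation}
By Eq.~(\ref{cl}), firm 1 gains $1/18$. Firm 2 gains at least $1/18$, because $4b^2+(1-b)^2\leqslant8/9$ on $[1/4,1/3]$. Hence $G\geqslant1$.

\textit{Close types, $\ell^2<2h^2$.} Now $d<\Delta<5h/12$ and $v^C=(4/9,\,4/9+s)$. Write $y=h(1+\tau)$. The segment from $A$ to $E(y)$ lies on the line $v_2=R(\tau)(1-v_1)$, where
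\begin{equation}
R(\tau)=\frac{1-(h\tau-d)^2}{1-\theta\tau^2}.
\end{equation}
Let $1+\rho$ be the maximum of $R$ on $[0,2/3]$, attained at $\tau_*$. Since $R(d/h)>1>R(0)$, both $\rho$ and $\tau_*$ are positive. Since $\theta\tau_*^2\leqslant4/9$, mixing the menu for $A$ with Eq.~(\ref{arc}) gives every pair $(1-p,(1+\rho)p)$ with $0\leqslant p\leqslant5/9$. At $p=(1+s)/(2+\rho)$ both firms gain $\Gamma/18$, where
\begin{equation}
\Gamma=1-\frac{9(2s-\rho)}{2+\rho}.\label{Gam}
\end{equation}
This value of $p$ is at most $5/9$ exactly when $\Gamma\geqslant0$, and in that case $G\geqslant\Gamma$.

To bound $\Gamma$, we use the polynomial
\begin{equation}
\Phi(\tau)=(1-\theta\tau^2)[R(\tau)-1-\rho]=-[h^2-(1+\rho)\theta]\tau^2+2hd\tau-(\rho+d^2).\label{Phi}
\end{equation}
It is nonpositive on $[0,2/3]$ and vanishes at $\tau_*$. Therefore
\begin{equation}
\tau_*\Phi'(\tau_*)=2(\rho+d^2-hd\tau_*)\geqslant0.\label{der}
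\end{equation}
There are three cases.

First, let $\tau_*=2/3$ and $2\Delta-d\leqslant2h/3$. Equations~(\ref{der}) and (\ref{par}) give $\rho\geqslant d(2h/3-d)\geqslant2s$, so $\Gamma\geqslant1$.

Second, let $\tau_*=2/3$ and $2\Delta-d>2h/3$. Together with $\Delta<5h/12$, this gives $d<1/7$ and $1/3<\Delta<5/12$. Substituting Eq.~(\ref{par}) into $\rho=R(2/3)-1$, we obtain
\begin{equation}
\frac{9-4\theta}{d}(\rho-2s)=20-\frac4\Delta-10\Delta-23d+\frac{8d^2}\Delta>20-12-\frac{25}6-\frac{23}7>0 .
\end{equation}
Again $\Gamma\geqslant1$.

Third, let $\tau_*<2/3$. Then $\Phi'(\tau_*)=0$, so $[h^2-(1+\rho)\theta]\tau_*=hd$ and $\rho+d^2=hd\tau_*$. Eliminating $\tau_*$ and using Eq.~(\ref{par}) gives
\begin{equation}
\theta=\frac{\rho h^2}{(1+\rho)(\rho+d^2)},\qquad s=\rho\left[\frac{d(1-d)}{\rho+d}\right]^2 .
\end{equation}
Define $z\in(0,1)$ by $\rho=(1-z)^2/(4z)$. Then $z(\rho+d)-d(1-d)=[d-(1-z)/2]^2\geqslant0$, and hence
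\begin{equation}
s\leqslant\rho z^2=\frac{z(1-z)^2}4,\qquad\Gamma\geqslant1-\lambda(z)\geqslant1-\kappa .
\end{equation}
The last number is positive by the estimate of $\kappa$ below. Moreover, $\Gamma<1$ requires $z>1/\sqrt2$. On $(1/\sqrt2,1)$ the function $z(1-z)^2/4$ decreases from $s_*$ to $0$, so $\Gamma<1$ requires $s<s_*$. This proves both lower bounds on $G$.

\textit{Sharpness.} For $z\in(1/\sqrt2,1)$, consider the market
\begin{equation}
a=2,\qquad h=\frac{1+z}2,\qquad\ell=1+\frac{z(1-z)}2,\qquad\theta=\frac z{1+z}.\label{worst}
\end{equation}
It has close types and $s=z(1-z)^2/4$. With $\rho=(1-z)^2/(4z)$, the right side of Eq.~(\ref{Phi}) becomes
\[
-\frac{1+z}{4z}\,(z\tau-1+z)^2 .
\]
This is nonpositive for all $\tau$ and vanishes at $\tau=(1-z)/z<2/3$. So $1+\rho$ is the maximum of $R$, and the whole arc lies in the half-plane $v_2\leqslant(1+\rho)(1-v_1)$. The points $A$ and $C=E(2h)$ lie there too, and so does $B$, since $s<\rho$. By Theorem 1(i), no equilibrium of any protocol lies above this line. Hence $G=\Gamma=1-\lambda(z)<1$. As $z$ varies, $s$ takes every value in $(0,s_*)$ and $\lambda$ attains its maximum $\kappa$.

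\textit{The value of $\kappa$.} We have $\lambda(4/5)=9/575$, and the derivative of $\ln\lambda$ at $4/5$ is $40/161$. On $(1/\sqrt2,1)$,
\[
(\ln\lambda)''\leqslant-\frac2{(1-z)^2}+\Big(\frac{6+2z}{1+6z+z^2}\Big)^2<-20 .
\]
Thus $0.0156<9/575\leqslant\kappa\leqslant(9/575)\exp[(40/161)^2/40]<0.0157$. $\square$

\medskip
Two markets with $a=2$ and $c_1=1$ illustrate the result. The first has $c_H=1.1$, $c_L=0.92$ and $\theta=4/9$, which is Eq.~(\ref{worst}) at $z=4/5$. Its asymmetry is only $s=0.008$, yet it is nearly the worst case, with $G=566/575$.

The second has $c_H=1.4$, $c_L=0.6$ and $\theta=1/2$, so $s=0.16$ lies beyond both thresholds of Ref.~\cite{DLJ}. Here $\mathcal K$ is the triangle $ABC$ with $C=(1/2,\,49/50)$. The point of equal gains on $AC$ gives $G=109/37$, almost three times the gain under symmetric information.

A uniform gain survives with more than two cost levels. Suppose that firm 2 has finitely many types in $[1/3,a]\setminus\{1\}$, with mean $1$ and variance $s$, so that again $v^C=(4/9,\,4/9+s)$. With $b_0=14/45$, take
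\begin{equation}
\mu_m=\frac{m-b_0}{m+b_0}M_2(m+b_0)+\frac{2b_0}{m+b_0}M_1(1).
\end{equation}
Since $w_2(t;\mu_m)=(t-b_0)^2-(t-m)^2$, this is a menu. It has $v_2=(31/45)^2+s$, and Jensen's inequality gives $v_1\geqslant28/59$. The Lemma then yields $G>0.54$. We do not claim that this constant is optimal.

\section{Conclusion}

For the two-cost duopoly of Ref.~\cite{DLJ}, we found the frontier of equilibrium profits over all protocols and showed that symmetric operators with a unique equilibrium approach all of it. The thresholds $1/9$ and $4/27$ are properties of the squeezing operator used there. The loss forced by the private information itself is at most the fraction $\kappa<0.0157$ of the gain, and it occurs only for $s<s_*$.

Our operators prepare a product state and entangle the modes only after the firms have moved. They act as binding rules, and a classical referee able to enforce the quantities could reach the same frontier, in line with Refs.~\cite{vEP,SBLi}. Theorem 1(i) shows that no entanglement of the initial state can do better. The optimal constants for more than two cost levels, and for protocols whose quantities must be deterministic, are left open.

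\end{document}
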